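# Tuning Differentiable MPC without Persistency of Excitation: Almost Sure Convergence and Rollout Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based tuning of model predictive control, run alongside least-squares identification, has a convergence guarantee when every rollout is persistently exciting. We remove this condition by adding a vanishing random perturbation to the deployed controller parameter. We assume dynamics that are linear in the unknown parameter, bounded zero-mean noise, locally Lipschitz definable data, and a compact convex design set. With suitable stepsizes, the cost converges and every limit point is Clarke critical almost surely, whether or not the plant is identified. For stepsizes of order $1/k$, perturbations of size $k^{-\rho}$ suffice if $0<\rho<1/2$ and can fail if $\rho>1/2$. A second algorithm finds a $(\delta,\epsilon)$-stationary point from $\tilde O(n_pn_\theta\delta^{-2}\epsilon^{-2})$ expected rollouts, where $n_p$ and $n_\theta$ count the design and plant parameters. For $n_p=n_\theta$, this is optimal up to a logarithm.

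## I. Introduction

Model predictive control (MPC) selects each input by solving an optimization problem built on a model of the plant. Its closed-loop performance depends on weights and other design parameters, which can be tuned by differentiating through the optimizer [2], [3]. When the plant is known, this tuning has convergence guarantees [4].

Zuliani, Balta and Lygeros [1] consider a noisy plant with an unknown parameter. They backpropagate along measured trajectories, using a least-squares estimate of the plant. Their main result [1, Theorem 2] asserts convergence to a critical point with high confidence, provided that every rollout satisfies a persistency of excitation (PE) condition. Without PE, they obtain a probabilistic bound on the residual gradient for noise-free plants. The later hardware study [5] refers to the same guarantee.

PE is restrictive in closed loop. Suppose that a linear plant with unknown matrices $(A,B)$ is regulated by an MPC whose constraints stay inactive. Then $u_t=Kx_t$, and PE fails however rich the noise is. The resulting danger of incomplete learning is classical [6], as is the remedy of diminishing excitation [7].

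Several approaches avoid PE. For noise-free plants, [8] blends the model gradient with a zeroth-order estimate. The weight on the model must fade, and the limit is critical only in the Goldstein sense, at a fixed radius. Model-free methods find $(\delta,\epsilon)$-stationary points of unconstrained problems from $O(n_p^2\delta^{-3}\epsilon^{-3})$ independent noisy evaluations [9]. The faster methods of [10], [11] need unbiased gradients or two evaluations under the same noise, and an unknown physical plant supplies neither. Optimistic methods [12] need a global planning oracle.

The closest idea appears in Lin et al. [13], who use randomness in the state to bound derivative errors by prediction errors. They obtain local regret bounds for smooth time-varying systems, with an unknown term that depends only on the state and with nondegenerate state noise. Here the controller is nonsmooth, the unknown term may depend on the input, and the noise may be degenerate.

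Our contributions are the following. All of them concern the model class of [1], with bounded zero-mean noise, locally Lipschitz data, and a compact convex design set.

i) For definable data, the update of [1] converges almost surely without PE once the deployed parameter is slightly perturbed (Theorem 1). The key step bounds the gradient bias by the prediction error through o-minimality, with no smoothness (Lemma 3).

ii) Some perturbation is needed. If its size is square summable, the iterates can stay at a global maximizer (Proposition 1).

iii) A variant that replays estimated disturbances needs $\tilde O(n_pn_\theta\delta^{-2}\epsilon^{-2})$ expected rollouts and $O(\delta^{-1}\epsilon^{-3})$ simulated gradients (Theorem 2). For $n_p=n_\theta$, no algorithm improves the rollout count by more than a logarithm (Theorem 3).

In two respects our setting is narrower than that of [1]. We require convex design sets, whereas [1] allows definable ones and verifies its normal-cone condition in the convex case. We also require time-varying constraint sets to have finite total variation, which we arrange by replacing confidence ellipsoids with nested boxes.

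Sections II and III give the background and the problem. Section IV describes the method and Section V analyzes it. Section VI treats confidence sets and finite-time guarantees, and Section VII gives the worst-case examples.

*Notation.* $\mathbb B$ is the closed Euclidean unit ball, $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|$ is the spectral norm on matrices. For a closed convex set $\mathcal Y$, $\Pi_{\mathcal Y}$ is the projection and $\mathcal N_{\mathcal Y}$ the normal cone. The Hausdorff distance is $d_H$. The letter $c$ denotes a constant that depends only on the problem data and may change from line to line.

## II. Preliminaries

For a locally Lipschitz function $h$, let $\partial h$ be the Clarke subdifferential [14]. The Goldstein subdifferential is
$$\partial_\delta h(p)=\operatorname{conv}\bigcup_{\|q-p\|\le\delta}\partial h(q).$$
It is compact and convex, and $\bigcap_{\delta>0}\partial_\delta h(p)=\partial h(p)$. A point $p\in\mathcal Y$ is *critical on* $\mathcal Y$ if $0\in\partial h(p)+\mathcal N_{\mathcal Y}(p)$.

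"Definable" always refers to one fixed o-minimal structure on the real field, for example the semialgebraic sets. We use three standard facts.

**(F1)** [15] Locally Lipschitz definable maps have conservative Jacobians. These are locally bounded, obey the sum and chain rules, and reduce to the classical Jacobian almost everywhere.

**(F2)** [16, Ch. 3] Let $h(s,\xi)$ be definable and continuous in $s\in\mathbb R$. There is an integer $n_0$ such that, for every $\xi$, the line splits into at most $n_0$ intervals on each of which $h(\cdot,\xi)$ is monotone.

**(F3)** [17] Let $V_k,\beta_k,\gamma_k\ge0$ be adapted to $(\mathcal F_k)$, with $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\beta_k+\gamma_k$ and $\sum\gamma_k<\infty$ almost surely. Then almost surely $V_k$ converges and $\sum\beta_k<\infty$.

## III. Problem Formulation

As in [1], a rollout follows, for $t=0,\dots,T-1$,
$$
\begin{aligned}
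x_{t+1}&=\phi(x_t,u_t)^\top\theta+\varphi(x_t,u_t)+w_t,\\
y_t&=\operatorname{MPC}(x_t,y_{t-1},p),\qquad u_t=\pi(x_t,y_t,p).
\end{aligned}\tag{1}
$$
All maps are known and the state is measured. The parameter $\theta\in\mathbb R^{n_\theta}$ and the law of $v=(w,x_0,y_{-1})$ are unknown. The design parameter $p\in\mathcal P\subset\mathbb R^{n_p}$ may include the prediction model of the MPC.

The cost $\mathcal C(x,u,p)$ includes any penalty on constraint violations. Let $\bar{\mathcal C}(p,v,\vartheta)$ be the cost of the trajectory of (1) when the plant parameter $\theta$ is replaced by $\vartheta$. We wish to minimize
$$\mathbb C(p):=\mathbb E_v\,\bar{\mathcal C}(p,v,\theta)$$
over $\mathcal P$, or over a convex subset of it.

**Assumption 1.** Each rollout uses an independent copy of a bounded random vector $v$, with $\|w\|\le R$ and $\mathbb E[w_t\mid x_0,y_{-1},w_0,\dots,w_{t-1}]=0$. Moreover, $\theta\in\Theta:=S\mathbb B$ for a known $S$.

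**Assumption 2.** The maps $\phi,\varphi,\operatorname{MPC},\pi,\mathcal C$ are locally Lipschitz. The set $\mathcal P$ is compact and convex, and $\mathbb B\subseteq\mathcal P\subseteq D\mathbb B$.

Every compact convex set with nonempty interior has this form after a shift and a scaling.

The regressor of a true rollout is
$$\Psi(p,v)=[\phi(x_0,u_0)\ \cdots\ \phi(x_{T-1},u_{T-1})].$$
The PE condition of [1] asks that $\Psi\Psi^\top$ be uniformly positive definite over all rollouts. We make no such assumption.

Let $L_\psi$ bound $\|\Psi\|$ over $\mathcal P$ and the support of $v$, and put $\bar R=R+2SL_\psi$. Let $\mathcal V$ be the compact set of triples $(w,x_0,y_{-1})$ with $\|w\|\le\bar R$ and $(x_0,y_{-1})$ in its support. Let $L\ge1$ be a Lipschitz constant of $\bar{\mathcal C}$ on $\mathcal P\times\mathcal V\times\Theta$. These constants may grow with $T$.

## IV. Proposed Method

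### A. Learning to predict

Suppose that rollout $k$ uses the parameter $q^k\in\mathcal P$. Put $\Psi^k=\Psi(q^k,v^k)$, and stack the vectors $x^k_{t+1}-\varphi(x_t^k,u_t^k)$ into $z^k=\Psi^{k\top}\theta+w^k$. Starting from $A^0=\lambda I$, $\lambda>0$, and $\theta^0\in\Theta$, we set
$$
\begin{aligned}
\hat w^k&=z^k-\Psi^{k\top}\theta^k,\qquad A^{k+1}=A^k+\Psi^k\Psi^{k\top},\\
\theta^{k+1}&=\operatorname*{argmin}_{\vartheta\in\Theta}\big\|\vartheta-\theta^k-(A^{k+1})^{-1}\Psi^k\hat w^k\big\|_{A^{k+1}}.
\end{aligned}\tag{2}
$$
This is recursive least squares as in [1], with a projection onto $\Theta$. The error $e^k=\theta^k-\theta$ need not vanish. The prediction errors are nevertheless small, by the usual online Newton argument [18].

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that the decision to run rollout $k$, and the choice of $q^k$, are made before $v^k$ is drawn. If the number $n$ of rollouts has finite mean, then*
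$$\mathbb E\sum_{k<n}\|\Psi^{k\top}e^k\|^2\le\Gamma(\mathbb En),\qquad \Gamma(s):=4\lambda S^2+\bar R^2n_\theta\log(1+sL_\psi^2/\lambda).$$

*Proof.* We have $\hat w^k=w^k-\Psi^{k\top}e^k$, so $\|\hat w^k\|\le\bar R$. The projection in (2) does not increase the distance to $\theta$ in the norm of $A^{k+1}$. Expanding the square gives
$$\|e^{k+1}\|_{A^{k+1}}^2\le\|e^k\|_{A^k}^2-\|\Psi^{k\top}e^k\|^2+2e^{k\top}\Psi^kw^k+\bar R^2\operatorname{tr}\big(\Psi^{k\top}(A^{k+1})^{-1}\Psi^k\big).$$
The trace equals $\operatorname{tr}(I-(A^{k+1})^{-1}A^k)$, which is at most $\log\det A^{k+1}-\log\det A^k$.

The term $e^{k\top}\Psi^kw^k$ is bounded. It has zero conditional mean, because $(x_t^k,u_t^k)$ is determined before $w_t^k$ is drawn. Now sum over $k<n$, use $A^n\preceq(\lambda+nL_\psi^2)I$, and apply Jensen's inequality. ∎

### B. Computing sensitivities at a perturbed parameter

Let $\zeta\in\mathbb B$ have density $\kappa(\zeta)\propto(1-\|\zeta\|^2)_+^2$. For $r\in[0,1/2]$, we deploy
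$$q(p,r):=(1-r)p+r\zeta$$
in place of $p$. This point lies in $\mathcal P$, so the deployed controller is an admissible MPC. Also $\|q(p,r)-p\|\le2Dr$.

Following the mollifier approach [19], define
$$F_r(p):=\frac{\mathbb E\,\mathbb C(q(p,r))}{1-r},\qquad g_r:=\nabla F_r\quad(r>0).$$
Put $\iota=2n_p+8$ and $\ell=L\sqrt\iota$.

**Lemma 2.** *Every Lipschitz $h:\mathbb B\to\mathbb R$ satisfies*
$$\|\mathbb E\nabla h(\zeta)\|\le\sqrt{\iota\,\mathbb E\,h(\zeta)^2}.\tag{3}$$
*Under Assumptions 1 and 2, for $p\in\mathcal P$ and $r>0$,*
$$g_r(p)=\mathbb E\,\nabla_p\bar{\mathcal C}(q(p,r),v,\theta)\in\partial_{2Dr}\mathbb C(p).$$
*On $\mathcal P$, the map $g_r$ is bounded by $L$ and is $(\ell/r)$-Lipschitz. Moreover, $|F_r-F_{r'}|\le c|r-r'|$ for $r,r'\in[0,1/2]$.*

*Proof.* Let $\varsigma=\nabla\log\kappa(\zeta)=-4\zeta/(1-\|\zeta\|^2)$. Since $\|\zeta\|^2$ has the $\mathrm{Beta}(n_p/2,3)$ law, $\mathbb E\|\varsigma\|^2=2n_p(n_p+4)$. By symmetry, $\mathbb E\varsigma\varsigma^\top=\iota I$. Integration by parts gives $\mathbb E\nabla h(\zeta)=-\mathbb E[h(\zeta)\varsigma]$, and Cauchy–Schwarz in each direction gives (3).

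Write $q=q(p,r)$. Since $q$ has a density, dominated convergence gives $g_r(p)=\mathbb E\nabla\mathbb C(q)$. This proves the inclusion and the bound $L$. Integrating by parts twice and using Fubini's theorem,
$$g_r(p)=-r^{-1}\mathbb E[\mathbb C(q)\varsigma]=\mathbb E\nabla_p\bar{\mathcal C}(q,v,\theta).$$
The Lipschitz bound follows from (3) with $h(\zeta)=\mathbb C(q(p,r))-\mathbb C(q(p',r))$. The last claim holds because $\mathbb C$ is bounded and Lipschitz on $\mathcal P$. ∎

**Assumption 3.** The maps $\phi,\varphi,\operatorname{MPC},\pi,\mathcal C$ are definable.

Sufficient conditions for the MPC map to satisfy Assumptions 2 and 3 are given in [4].

Let $\phi_i^\top$ be the $i$th row of $\phi$. Fix Borel selections $J_{\mathrm{MPC}},J_\pi,J_\varphi,J_{\phi_i},J_{\mathcal C}$ of conservative Jacobians, and evaluate them along the measured trajectory generated by $(q,v)$. The backpropagation of [1], with model $\vartheta$, starts from $X_0=0$, $Y_{-1}=0$ and computes
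$$
\begin{aligned}
Y_t&=J_{\mathrm{MPC}}\operatorname{col}(X_t,Y_{t-1},I),\qquad U_t=J_\pi\operatorname{col}(X_t,Y_t,I),\\
X_{t+1}&=\Big(J_\varphi+\sum_i\vartheta_iJ_{\phi_i}\Big)\operatorname{col}(X_t,U_t),\\
J(q,v,\vartheta)^\top&=J_{\mathcal C}\operatorname{col}(X,U,I).
\end{aligned}\tag{4}
$$
All these quantities are uniformly bounded for $q\in\mathcal P$ and $\vartheta\in\Theta$.

### C. The complete algorithm

The iterates are confined to sets $\mathcal Y^k\subseteq\mathcal P$, which may depend on the data. The simplest choice is $\mathcal Y^k=\mathcal P$.

**Algorithm 1.** Choose $p^0\in\mathcal Y^0$. For $k=0,1,\dots$:

1. Draw a fresh $\zeta^k$ and run a rollout with $q^k=(1-r_k)p^k+r_k\zeta^k$.
2. Compute $J^k=J(q^k,v^k,\theta^k)$ from (4).
3. Compute $\theta^{k+1}$ from (2), and form $\mathcal Y^{k+1}$.
4. Set $p^{k+1}=\Pi_{\mathcal Y^{k+1}}[p^k-\alpha_kJ^k]$.

As in [1], each iteration uses one rollout and one backpropagation.

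## V. Convergence Analysis

The analysis in [1] bounds the gradient error by $\|\theta^k-\theta\|$, which is why it needs PE. We bound it by the prediction error
$$m(p,r,\vartheta)^2:=\mathbb E\,\|\Psi(q(p,r),v)^\top(\vartheta-\theta)\|^2,$$
which Lemma 1 controls.

**Lemma 3.** *Under Assumptions 1–3, there is a constant $c$ such that, for all $p\in\mathcal P$, $r\in(0,1/2]$ and $\vartheta\in\Theta$,*
$$\|\mathbb E\,J(q(p,r),v,\vartheta)-g_r(p)\|\le c\,\big(m(p,r,\vartheta)/r\big)^{2/3}.$$

*Proof.* Put $e=\vartheta-\theta$ and $m=m(p,r,\vartheta)$. Run (4) along the same trajectory with $\vartheta$ and with $\theta$, and denote the differences by $\tilde X,\tilde Y,\tilde U$. Then $\tilde Y_t$ and $\tilde U_t$ are linear in $(\tilde X_t,\tilde Y_{t-1})$ with bounded coefficients, and
$$\tilde X_{t+1}=\Big(J_\varphi+\sum_i\vartheta_iJ_{\phi_i}\Big)\operatorname{col}(\tilde X_t,\tilde U_t)+\sum_ie_iJ_{\phi_i}\operatorname{col}(X_t(\theta),U_t(\theta)).$$

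Fix $v$. By (F1), for almost every $q$, the last sum is the Jacobian with respect to $q$ of $\phi(x_t,u_t)^\top e$ along the true closed loop. For almost every $q$ we also have $J(q,v,\theta)=\nabla_p\bar{\mathcal C}(q,v,\theta)$. Induction over $t$ therefore gives
$$\|J(q,v,\vartheta)-\nabla_p\bar{\mathcal C}(q,v,\theta)\|\le c\sum_{i,j}|\partial_ih_j(q,v)|\quad\text{for a.e. }q\in\mathcal P,\tag{5}$$
where the $h_j(q,v)$ are the entries of $\Psi(q,v)^\top e$ and $\partial_i=\partial/\partial q_i$.

Fix $i$ and $j$, and put $h(\zeta)=h_j((1-r)p+r\zeta,v)$. This function is definable jointly in $(\zeta,p,r,v,e)$. By (F2), on each line parallel to the $i$th axis it has at most $n_0$ intervals of monotonicity, with $n_0$ independent of all these variables.

Let $\tau>0$. On each such interval, the integral of $|\partial h/\partial\zeta_i|$ over $\{|h|\le\tau\}$ is at most $2\tau$. The density $\kappa$ is bounded and supported in $\mathbb B$, and $\partial h/\partial\zeta_i=r\,\partial_ih_j$. Hence, for $q=q(p,r)$,
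$$\mathbb E\big[|\partial_ih_j(q,v)|\,\mathbf 1\{|h_j(q,v)|\le\tau\}\big]\le c\,\tau/r.$$
The complementary event has probability at most $m^2/\tau^2$, and $|\partial_ih_j|\le c$. Thus
$$\mathbb E|\partial_ih_j(q,v)|\le c\,(\tau/r+m^2/\tau^2).$$
Take $\tau=(rm^2)^{1/3}$, or let $\tau\downarrow0$ if $m=0$. The claim follows from (5) and Lemma 2. ∎

The remaining conditions concern only choices made by the designer.

**Assumption 4.** The deterministic sequences $\alpha_k>0$ and $r_k\in(0,1/2]$ satisfy $r_k\downarrow0$ and
$$\sum_k\alpha_k=\infty,\qquad\sum_k\frac{\alpha_k^2}{r_k}<\infty,\qquad\sum_k\frac{\alpha_k^3\log^4(k+2)}{r_k^4}<\infty.$$

For $\alpha_k\propto(k+1)^{-\gamma}$ and $r_k\propto(k+1)^{-\rho}$, this holds when $1/2<\gamma\le1$ and
$$0<\rho<\min\{2\gamma-1,\ (3\gamma-1)/4\}.$$
For $\gamma=1$, every $\rho\in(0,1/2)$ is allowed.

More generally, consider any nonincreasing stepsizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, which are the conditions of [1]. Put $\sigma_k=\sum_{j\ge k}\alpha_j^2$ and
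$$r_k=\tfrac12\max\{(k+1)^{-1/10},\sqrt{\sigma_k/\sigma_0}\}.$$
Assumption 4 then holds, because $\sum\alpha_k^2/\sqrt{\sigma_k}\le2\sqrt{\sigma_0}$ and $\alpha_k^2\le\sigma_0/(k+1)$.

**Assumption 5.** Each $\mathcal Y^k\subseteq\mathcal P$ is nonempty, compact, convex, and a measurable function of the first $k$ rollouts. Almost surely, $\sum_kd_H(\mathcal Y^k,\mathcal Y^{k+1})<\infty$.

The sets then converge to a compact convex set $\mathcal Y^\infty$, which may be random. Our main result follows.

**Theorem 1.** *Under Assumptions 1–5, the iterates of Algorithm 1 satisfy the following almost surely. The sequence $\mathbb C(p^k)$ converges, and every limit point $\bar p$ of $(p^k)$ satisfies*
$$0\in\partial\mathbb C(\bar p)+\mathcal N_{\mathcal Y^\infty}(\bar p).$$
*The same holds for the deployed parameters $q^k$.*

*Proof.* See Appendix A. ∎

Convergence is meant in the sense of limit points, as in [20], on which [1] relies. Besides removing PE, the theorem differs from [1, Theorem 2] in three ways.

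- It holds with probability one.
- It gives Clarke criticality. This implies criticality for every convex-valued conservative gradient [15], and the converse can fail.
- It does not use definability of $\mathbb C$. The proof in [1] does, but this property can fail for general noise. For example, $\mathbb E|p-w|$ has infinitely many isolated kinks if $w$ has atoms exactly at $\pm1/j$, $j\ge1$.

## VI. Special Cases and Extensions

### A. Confidence sets and certainty equivalence

In [1], the parameter $p=(\tilde p,\tilde\theta)$ contains the prediction model $\tilde\theta$, which is tied to the identification data. Suppose that $\mathcal P=\tilde{\mathcal P}\times\mathcal Q^0$, where $\mathcal Q^0$ is a box containing $\theta$.

Let $\Theta^k$ be nonempty compact confidence sets computed from the first $k$ rollouts, such as the ellipsoids of [1, Theorem 1]. Let $\mathcal Q^{k+1}$ be the image under $\Pi_{\mathcal Q^k}$ of the smallest axis-parallel box containing $\Theta^{k+1}$. Consider

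(a) a tunable model, $\mathcal Y^k=\tilde{\mathcal P}\times\mathcal Q^k$;

(b) certainty equivalence, $\mathcal Y^k=\tilde{\mathcal P}\times\{\text{center of }\mathcal Q^k\}$.

**Corollary 1.** *Under Assumptions 1–4, the conclusion of Theorem 1 holds for (a) and (b). On the event that $\theta\in\Theta^k$ for all $k$, choice (a) gives $\mathcal Y^\infty\supseteq\tilde{\mathcal P}\times\{\theta\}$. If also $\operatorname{diam}\Theta^k\to0$, both choices give $\mathcal Y^\infty=\tilde{\mathcal P}\times\{\theta\}$.*

*Proof.* The $\mathcal Q^k$ are nonempty nested boxes, so their endpoints are monotone and bounded. This gives Assumption 5 in both cases. On the stated event, $\theta\in\mathcal Q^k$ by induction. For $k\ge1$, each side of $\mathcal Q^k$ has length at most $\operatorname{diam}\Theta^k$. ∎

Under PE the ellipsoids shrink to a point, and we recover the limit problem of [1, Theorem 2 and Corollary 1].

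### B. Finite-time guarantees by replaying disturbances

Fix a nonempty compact convex set $\mathcal Y\subseteq\mathcal P$. We measure stationarity by the local Frank–Wolfe gap of [11], divided by the radius:
$$\chi_\delta(p):=\min_{g\in\partial_\delta\mathbb C(p)}\ \max_{s\in\mathcal Y\cap(p+\delta\mathbb B)}\frac{\langle g,p-s\rangle}{\delta}.$$
If $p+\delta\mathbb B\subseteq\mathcal Y$, this is the usual Goldstein measure $\operatorname{dist}(0,\partial_\delta\mathbb C(p))$. We call $p$ *$(\delta,\epsilon)$-stationary* if $\chi_\delta(p)\le\epsilon$.

To obtain a sharp rate, we store the residuals $\hat w^j$ and replay them on the current model at an independently perturbed parameter. Inferring noise from real trajectories goes back at least to [21]. Here the replay makes the bias linear in the prediction error. The outer loop is the online-to-nonconvex conversion of [10], in the constrained form of [11].

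For $\delta,\epsilon\in(0,1]$, set
$$r=\frac{\delta}{4D},\quad M=\Big\lceil\frac{64L^2}{\epsilon^2}\Big\rceil,\quad H=\Big\lceil\frac{16LD}{\delta\epsilon}\Big\rceil,\quad K=HM,\quad\alpha=\frac{\delta}{L\sqrt M}.$$

**Algorithm 2.** All random draws are independent. Every rollout is followed by the update (2).

1. Run $N$ rollouts with $q=0$, and store $\hat v^j=(\hat w^j,x_0^j,y_{-1}^j)$ for $j<N$. Choose $a^0\in\mathcal Y$.
2. For $l=0,\dots,H-1$, put $s^0=a^l$ and do the following.
   - For $i=0,\dots,M-1$:
     - Set $p^i=a^l+\tau(s^i-a^l)$, with $\tau$ uniform on $[0,1/2]$.
     - Toss a coin with heads probability $N/(N+K)$ until it shows tails. After each head, run a rollout with a fresh $q(p^i,r)$.
     - Compute $J^i=\nabla_p\bar{\mathcal C}(q(p^i,r),\hat v^j,\vartheta)$, with a fresh $\zeta$, a uniform index $j<N$, and the current estimate $\vartheta$.
     - Set $s^{i+1}=\Pi_{\mathcal Y\cap(a^l+\delta\mathbb B)}[s^i-\alpha J^i]$.
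   - Set $a^{l+1}=(a^l+s^i)/2$, with $i<M$ uniform.
3. Return $p^{\rm out}=a^l$, with $l<H$ uniform.

The gradient $J^i$ exists almost surely and involves only simulation. Under Assumption 3, it is obtained by backpropagation along the simulated trajectory.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a constant $c_0$, depending only on $L,L_\psi,R,S,D,\lambda$, such that Algorithm 2 with*
$$N=\Big\lceil c_0\,\frac{n_pn_\theta}{\delta^2\epsilon^2}\log\frac{2n_pn_\theta}{\delta\epsilon}\Big\rceil$$
*satisfies $\mathbb E\chi_\delta(p^{\rm out})\le\epsilon$. It uses $2N$ rollouts in expectation and $K=O(DL^3\delta^{-1}\epsilon^{-3})$ simulated gradients.*

*Proof.* See Appendix B. ∎

The number of gradients has the same order in $\delta$ and $\epsilon$ as with an unbiased gradient oracle [10], [11]. The number of rollouts scales as $(\delta\epsilon)^{-2}$ up to a logarithm, compared with $(\delta\epsilon)^{-3}$ for the model-free method of [9].

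## VII. Worst-Case Examples

### A. Insufficient perturbation

**Proposition 1.** *Fix $\lambda>0$, $\beta\in(0,1)$, any stepsizes, and any $r_k\in[0,1/2]$ with $\sum r_k^2<\infty$. There is a scalar problem satisfying Assumptions 1–3, and an initialization, with the following property. With probability at least $1-\beta$, Algorithm 1 with $\mathcal Y^k=\mathcal P$ stays forever at a global maximizer of $\mathbb C$ that is not critical. If $r_k\equiv0$, this happens with probability one.*

*Proof.* Take $T=1$, $\mathcal P=[-1,1]$, $S=2$ and $\theta=-1$. Let the controller minimize $(u-\nu(1-p))^2$, where $\nu>0$. Let $x_1=\theta u_0+w_0$ with $|w_0|\le1$, and let $\mathcal C=x_1$. Then $\mathbb C(p)=\nu(p-1)$, so $p=1$ is the maximizer and is not critical.

Start from $p^0=1$ and $\theta^0=1$. Since $J^k=-\nu\theta^k$, the iterate remains at $1$ while $\theta^k>0$. During that time the input is $\bar u_k=\nu r_k(1-\zeta^k)$. While the projection in (2) is also inactive,
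$$\theta^k=\frac{\lambda-E_k+W_k}{\lambda+E_k},\qquad E_k=\sum_{j<k}\bar u_j^2,\qquad W_k=\sum_{j<k}\bar u_jw_0^j.$$

Choose $\nu$ so that $4\nu^2\sum r_k^2\le\min\{\lambda/2,\beta\lambda^2/4\}$. Then $E_k\le\lambda/2$ and $\mathbb EW_k^2\le\beta\lambda^2/4$. By Kolmogorov's inequality, $|W_k|<\lambda/2$ for all $k$ with probability at least $1-\beta$. On that event, induction gives $\theta^k\in(0,3/2)$ and $p^k=1$ for all $k$. If $r_k\equiv0$, then $E_k=W_k=0$. ∎

The case $r_k\equiv0$ shows that PE cannot simply be deleted from [1, Theorem 2]. Together with Theorem 1, the proposition identifies $\rho=1/2$ as the threshold exponent for stepsizes of order $1/k$.

### B. A lower bound on the number of rollouts

**Theorem 3.** *Let $n\ge1$, $\delta\in(0,1/6]$ and $\epsilon\in(0,1/50]$. There is a problem satisfying Assumptions 1–3 in which only $\theta$ is unknown, $n_p=n_\theta=n$, $\mathcal Y=\mathcal P=\mathbb B$, $S=1$, and $L,L_\psi,R$ are bounded by absolute constants, with the following property. Suppose that a randomized algorithm, for every $\theta\in\mathbb B$, uses at most $N$ rollouts in expectation and achieves $\mathbb E\chi_\delta(p^{\rm out})\le\epsilon$. Then*
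$$N\ge\Big(\frac{n}{15000\,\delta\epsilon}\Big)^2.$$

The proof is a van Trees-type argument [22], written with the divergence theorem as in [23].

*Proof.* Put $\varrho=50\epsilon$. Take $T=1$, $x_0=0$, and let the controller minimize $\|u-p\|^2$, so that $u_0=p$. Let
$$x_1=\Pi_{6\delta\mathbb B}(u_0)^\top\theta+w_0,\qquad\mathcal C=x_1+\tfrac34\varrho\|u_0\|.$$
The scalar noise has density $\kappa_1(w)=\frac{15}{16}(1-w^2)_+^2$. Its Fisher information is $10$, by the computation in Lemma 2.

*Stationary points reveal the direction of $\theta$.* Let $\theta=\varrho\omega$ with $\|\omega\|=1$, and write $q^\circ=q/\|q\|$. Then
$$\frac{\nabla\mathbb C(q)}{\varrho}=\begin{cases}\frac34q^\circ+\omega,&0<\|q\|<6\delta,\\[2pt] \frac34q^\circ+\frac{6\delta}{\|q\|}(I-q^\circ q^{\circ\top})\omega,&\|q\|>6\delta.\end{cases}$$

If $\|p\|<4\delta$, the first formula gives $\langle g,\omega\rangle\ge\varrho/4$ for all $g\in\partial_\delta\mathbb C(p)$. Taking $s=p-\delta\omega$ shows that $\chi_\delta(p)\ge\varrho/4$.

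Suppose next that $\|p\|\ge4\delta$ and $\langle\omega,p^\circ\rangle\ge-1/2$. For $\|q-p\|\le\delta$, the angle between $q$ and $p$ is acute and has sine at most $1/4$. The inner product of $p^\circ$ with either expression above is therefore at least
$$\tfrac34\cdot\tfrac{\sqrt{15}}4-\tfrac12>\tfrac15.$$
This bound passes to limits and convex combinations. Taking $s=p-\delta p^\circ$ shows that $\chi_\delta(p)\ge\varrho/5$.

Consequently,
$$\chi_\delta(p)<10\epsilon\quad\Longrightarrow\quad p\neq0\ \text{ and }\ \langle\omega,-p^\circ\rangle>1/2.\tag{6}$$

*The direction is hard to estimate.* Stop the algorithm after $N'=\lfloor10N\rfloor$ rollouts, adding dummy rollouts if it ends earlier. Let $\hat\omega=-(p^{\rm out})^\circ$ if it has returned a nonzero point by then, and let $\hat\omega=0$ otherwise. Put $\Phi(\theta)=\mathbb E_\theta\hat\omega$.

Let $\|\theta\|=\varrho$. By (6) and two applications of Markov's inequality, $\langle\hat\omega,\omega\rangle>1/2$ with probability at least $4/5$. Hence
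$$\langle\Phi(\theta),\omega\rangle\ge\tfrac45\cdot\tfrac12-\tfrac15=\tfrac15.\tag{7}$$

Given the internal randomness of the algorithm, the observations have density $\prod_{k<N'}\kappa_1(x_1^k-\Psi^{k\top}\theta)$. Here $\Psi^k$ depends only on earlier observations, and $\|\Psi^k\|\le6\delta$. Since $\kappa_1$ is $C^1$ with compact support, $\Phi$ is $C^1$ and
$$\operatorname{div}\Phi(\theta)=\mathbb E_\theta\langle\hat\omega,Z\rangle,\qquad Z=-\sum_{k<N'}\Psi^k\,\frac{\kappa_1'(w_0^k)}{\kappa_1(w_0^k)}.$$
The summands are martingale differences, so $\mathbb E_\theta\|Z\|^2\le360\,\delta^2N'$. Therefore $\operatorname{div}\Phi\le60\,\delta\sqrt N$.

Apply the divergence theorem on $\varrho\mathbb B$, whose ratio of surface area to volume is $n/\varrho$. With (7), this gives $n/(5\varrho)\le60\,\delta\sqrt N$, which is the claim. ∎

## VIII. Conclusion

For convex design sets, tuning an MPC by backpropagation does not require identifying the plant. Accurate prediction on a shrinking neighborhood of the current design is enough, and least squares provides it without PE. Replaying estimated disturbances gives a rollout complexity that is optimal up to a logarithm when $n_p=n_\theta$. We have not settled the boundary exponent $\rho=1/2$, the optimal dimension dependence when $n_p\ne n_\theta$, or the cases of nonconvex design sets and misspecified models.

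## References

[1] R. Zuliani, E. C. Balta, J. Lygeros, "Policy optimization with differentiable MPC: Convergence analysis under uncertainty," arXiv:2601.01940, 2026.

[2] B. Amos, I. Jimenez, J. Sacks, B. Boots, J. Z. Kolter, "Differentiable MPC for end-to-end planning and control," *NeurIPS*, 2018.

[3] S. Gros, M. Zanon, "Data-driven economic NMPC using reinforcement learning," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] R. Zuliani, E. C. Balta, J. Lygeros, "BP-MPC: Optimizing the closed-loop performance of MPC using backpropagation," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[5] S. Elfeki, R. Zuliani, N. Schmid, E. C. Balta, J. Lygeros, "Model-agnostic meta learning for differentiable MPC," arXiv:2607.19271, 2026.

[6] V. Borkar, P. Varaiya, "Adaptive control of Markov chains, I: Finite parameter set," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[7] H.-F. Chen, L. Guo, *Identification and Stochastic Adaptive Control*, Birkhäuser, 1991.

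[8] R. Zuliani, E. C. Balta, J. Lygeros, "Policy optimization for unknown systems using differentiable model predictive control," *L4DC*, 2026, arXiv:2511.11308.

[9] C. Liu, Z. Wan, H. Ye, J. C. S. Lui, "Stochastic non-smooth non-convex optimization with decision-dependent distributions," arXiv:2605.06549, 2026.

[10] A. Cutkosky, H. Mehta, F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

[11] G. Buzaglo, G. Kornowski, "Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints," arXiv:2610.13787, 2026.

[12] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

[13] Y. Lin, J. A. Preiss, F. Xie, E. Anand, S.-J. Chung, Y. Yue, A. Wierman, "Online policy optimization in unknown nonlinear systems," *COLT*, 2024.

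[14] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

[15] J. Bolte, E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[17] H. Robbins, D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[18] E. Hazan, A. Agarwal, S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[19] Y. M. Ermoliev, V. I. Norkin, R. J.-B. Wets, "The minimization of semicontinuous functions: Mollifier subgradients," *SIAM J. Control Optim.*, vol. 33, 1995.

[20] D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

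[21] N. Heess et al., "Learning continuous control policies by stochastic value gradients," *NeurIPS*, 2015.

[22] R. D. Gill, B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[23] X. Lyu, K. Talwar, "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," *STOC*, 2025.

[24] D. Davis, D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, 2019.

[25] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[26] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix

### A. Proof of Theorem 1

We use a Moreau envelope as a Lyapunov function, following [24], and let both its radius and its constraint set vary. Write $\mathbb E_k$ for expectation given the first $k$ iterations, and put $\Delta_k=d_H(\mathcal Y^k,\mathcal Y^{k+1})$.

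*Step 1: the envelope.* For a compact convex $\mathcal Y\subseteq\mathcal P$, $p\in\mathcal Y$ and $\mu=r/(2\ell)$, define
$$V(p,\mathcal Y,r)=\min_{s\in\mathcal Y}\Big\{F_r(s)+\frac{\|s-p\|^2}{2\mu}\Big\}.$$
By Lemma 2, the objective is strongly convex. Let $\hat p$ be its minimizer and put $d=(p-\hat p)/\mu$. Optimality gives
$$\langle g_r(\hat p)-d,\ s-\hat p\rangle\ge0\quad\text{for all }s\in\mathcal Y.\tag{8}$$
Taking $s=p$ gives $\langle g_r(\hat p),d\rangle\ge\|d\|^2$. Since $g_r$ is bounded by $L$ and is $(\ell/r)$-Lipschitz,
$$\|d\|\le L,\qquad\langle g_r(p),d\rangle\ge\tfrac12\|d\|^2,\qquad|V(p,\mathcal Y,r)-\mathbb C(p)|\le cr.\tag{9}$$

Let $0<r'\le r$ and $\mu'=r'/(2\ell)$. The point $p-\mu'd$ lies between $p$ and $\hat p$, and so belongs to $\mathcal Y$. Using it as a test point gives
$$V(p,\mathcal Y,r')\le V(p,\mathcal Y,r)+c(r-r').\tag{10}$$

*Step 2: descent.* Let $V_k,\hat p^k,d^k,\mu_k$ be these quantities at $(p^k,\mathcal Y^k,r_k)$. The point $s=\Pi_{\mathcal Y^{k+1}}\hat p^k$ satisfies $\|s-\hat p^k\|\le\Delta_k$. Since the projection is nonexpansive, it also satisfies
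$$\|s-p^{k+1}\|\le\|\mu_kd^k-\alpha_kJ^k\|.$$
Use $s$ as a test point in $V(p^{k+1},\mathcal Y^{k+1},r_k)$, and then apply (10). This yields
$$V_{k+1}\le V_k-\alpha_k\langle d^k,J^k\rangle+c\Big(\frac{\alpha_k^2}{r_k}+r_k-r_{k+1}+\Delta_k\Big).$$
Put $b^k=\mathbb E_kJ^k-g_{r_k}(p^k)$. By (9), $\mathbb E_k\langle d^k,J^k\rangle\ge\frac14\|d^k\|^2-\|b^k\|^2$. Hence
$$\mathbb E_kV_{k+1}\le V_k-\frac{\alpha_k}4\|d^k\|^2+\alpha_k\|b^k\|^2+c\Big(\frac{\alpha_k^2}{r_k}+r_k-r_{k+1}+\mathbb E_k\Delta_k\Big).\tag{11}$$

*Step 3: the errors are summable.* Let $m_k=m(p^k,r_k,\theta^k)$, so that $m_k^2=\mathbb E_k\|\Psi^{k\top}e^k\|^2$. Put $\omega_k=\log^2(k+2)$. Lemma 3 and Young's inequality give
$$\alpha_k\|b^k\|^2\le c\Big(\frac{m_k^2}{\omega_k}\Big)^{2/3}\Big(\frac{\alpha_k^3\omega_k^2}{r_k^4}\Big)^{1/3}\le c\Big(\frac{m_k^2}{\omega_k}+\frac{\alpha_k^3\omega_k^2}{r_k^4}\Big).$$
By Lemma 1, $\sum_{j\le k}\mathbb Em_j^2\le c\log(k+2)$. Summation by parts then gives
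$$\sum_k\frac{\mathbb Em_k^2}{\omega_k}\le c+c\sum_k\frac1{(k+2)\log^2(k+2)}<\infty.$$
With Assumption 4, this shows that $\sum\alpha_k\|b^k\|^2<\infty$ almost surely.

A martingale with bounded increments almost surely either converges or is unbounded in both directions [25, Theorem 4.3.1]. The martingale $\sum_{j<k}(\Delta_j-\mathbb E_j\Delta_j)$ is almost surely bounded above by Assumption 5, so it converges. Thus $\sum\mathbb E_k\Delta_k<\infty$ almost surely.

The $V_k$ are uniformly bounded, so (F3) applies to (11) after adding a constant. Almost surely, $V_k$ converges and
$$\sum_k\alpha_k\|d^k\|^2<\infty.\tag{12}$$
By (9), $\mathbb C(p^k)$ converges too.

*Step 4: limit points.* Fix an outcome on which (12) holds and $\sum\Delta_k<\infty$. Let $\bar p$ be a limit point of $(p^k)$, so that $\bar p\in\mathcal Y^\infty$. We claim that $p^k\to\bar p$ and $d^k\to0$ along a common subsequence.

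Otherwise there is $\eta>0$ such that $\|d^k\|\ge\eta$ for all large $k$ in the set
$$\mathcal I=\{k:\|p^k-\bar p\|\le2\eta\}.$$
By (12), $\sum_{k\in\mathcal I}\alpha_k<\infty$. Since $\|p^{k+1}-p^k\|\le c\alpha_k+\Delta_k$, it follows that $\sum_{k\in\mathcal I}\|p^{k+1}-p^k\|<\infty$.

Choose an index with $\|p^k-\bar p\|\le\eta$, so late that the remaining tail of this sum is below $\eta$. By induction, all later indices lie in $\mathcal I$. This contradicts $\sum\alpha_k=\infty$ and proves the claim.

Along the subsequence, $\hat p^k\to\bar p$. After passing to a further subsequence, $g_{r_k}(\hat p^k)\to\bar g$. By Lemma 2, $\bar g\in\partial_\delta\mathbb C(\bar p)$ for every $\delta>0$, so $\bar g\in\partial\mathbb C(\bar p)$.

For $s\in\mathcal Y^\infty$, insert $\Pi_{\mathcal Y^k}s$ in (8) and pass to the limit. This gives $\langle\bar g,s-\bar p\rangle\ge0$, that is, $-\bar g\in\mathcal N_{\mathcal Y^\infty}(\bar p)$. The statement about $q^k$ follows from $\|q^k-p^k\|\le2Dr_k\to0$. ∎

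### B. Proof of Theorem 2

In this proof, $c$ depends only on $L,L_\psi,R,S,D,\lambda$. Each of the $K$ gradient steps is preceded by $N/K$ rollouts on average, so the expected total is $2N$.

Condition on everything that precedes the draws of $\zeta$ and $j$ in a gradient step. Write $J^i=g_r(p^i)+b^i+\xi^i$, where $\xi^i$ has zero conditional mean. Since $\hat v^j\in\mathcal V$, we have $\|J^i\|\le L$ and $\mathbb E\|\xi^i\|^2\le L^2$. Let $\bar b$ be the average of $\mathbb E\|b^i\|$ over all $K$ steps.

*Step 1: reduction to the bias.* Consider one pass of the outer loop, with $a=a^l$, and put $g^i=g_r(p^i)$. Since $\|p^i-a\|\le\delta/2$ and $2Dr=\delta/2$, Lemma 2 gives
$$\bar g:=\frac1M\sum_ig^i\in\partial_\delta\mathbb C(a).$$
Let $s^*$ maximize $\langle\bar g,a-s\rangle$ over $\mathcal Y\cap(a+\delta\mathbb B)$. Then $\langle\bar g,a-s^*\rangle\ge\delta\chi_\delta(a)$.

Nonexpansiveness of the projection gives
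$$\sum_i\langle J^i,s^i-s^*\rangle\le\frac{\delta^2}{2\alpha}+\frac{\alpha ML^2}2=\delta L\sqrt M.$$
Consequently,
$$\sum_i\langle g^i,s^i-a\rangle\le\delta L\sqrt M+2\delta\sum_i\|b^i\|-\sum_i\langle\xi^i,s^i-a\rangle+\delta\Big\|\sum_i\xi^i\Big\|-M\delta\chi_\delta(a).$$
The third term on the right has zero mean, and $\mathbb E\|\sum_i\xi^i\|\le L\sqrt M$. By the fundamental theorem of calculus and the uniform choices of $\tau$ and $i$, the left side has mean $2M\,\mathbb E[F_r(a^{l+1})-F_r(a^l)]$.

Average over $l$, and note that $F_r$ varies by at most $2LD$ on $\mathcal P$. We obtain
$$\mathbb E\chi_\delta(p^{\rm out})\le\frac{4LD}{\delta H}+\frac{2L}{\sqrt M}+2\bar b\le\frac\epsilon2+2\bar b.\tag{13}$$

*Step 2: splitting the bias.* Define
$$G(p,v,\vartheta)=\mathbb E_\zeta\nabla_p\bar{\mathcal C}(q(p,r),v,\vartheta).$$
It is bounded by $L$. By (3), it is $(\ell/r)$-Lipschitz on $\mathcal P\times\mathcal V\times\Theta$.

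Let $e=\vartheta-\theta$. The true closed loop with disturbance $w$ coincides with the closed loop of the model $\vartheta$ with disturbance $w-\Psi(q,v)^\top e$, and the latter has norm at most $\bar R$. Therefore
$$|\bar{\mathcal C}(q,v,\vartheta)-\bar{\mathcal C}(q,v,\theta)|\le L\|\Psi(q,v)^\top e\|.$$
Apply (3) to this difference and average over $v$:
$$\|\mathbb E_vG(p,v,\vartheta)-g_r(p)\|\le\frac\ell r\,m(p,r,\vartheta).$$

Let $v^j$, $j<N$, be the true realizations in the stored rollouts, so that $\|\hat v^j-v^j\|=\|\Psi^{j\top}e^j\|$. Put
$$Z=\sup_{(p,\vartheta)\in\mathcal P\times\Theta}\Big\|\frac1N\sum_{j<N}G(p,v^j,\vartheta)-\mathbb E_vG(p,v,\vartheta)\Big\|.$$
The conditional mean of $J^i$ is $N^{-1}\sum_jG(p^i,\hat v^j,\vartheta)$. Hence
$$\|b^i\|\le\frac\ell r\cdot\frac1N\sum_{j<N}\|\Psi^{j\top}e^j\|+Z+\frac\ell r\,m(p^i,r,\vartheta).\tag{14}$$

*Step 3: the prediction errors.* By Lemma 1 and Cauchy–Schwarz, the first term of (14) has mean at most $(\ell/r)\sqrt{\Gamma(N)/N}$.

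For the third term, attach to each coin toss the value of $m(p^i,r,\vartheta)^2$ just before the toss. Let $Q<\infty$ be the expected sum of these values. Each toss is independent of the past, so heads contribute $QN/(N+K)$ and tails contribute $QK/(N+K)$.

Heads trigger rollouts, so Lemma 1 gives $QN/(N+K)\le\Gamma(2N)$. Tails trigger gradient steps. The average of $\mathbb Em^2$ over the $K$ gradient steps is therefore
$$\frac Q{N+K}\le\frac{\Gamma(2N)}N.$$

*Step 4: the sampling error.* For fixed $(p,\vartheta)$, the norm in the definition of $Z$ has mean at most $L/\sqrt N$. It changes by at most $2L/N$ when one $v^j$ is replaced. By the bounded differences inequality [26, Ch. 6], its deviation from its mean is sub-Gaussian with variance factor $L^2/N$.

Take a net of $\mathcal P\times\Theta$ with mesh $\eta=r/\sqrt{\iota N}$ and at most $(1+2(D+S)/\eta)^{n_p+n_\theta}$ points. Passing to the net costs at most $2\ell\eta/r=2L/\sqrt N$. The sub-Gaussian maximal inequality [26, Ch. 2] gives
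$$\mathbb EZ\le\frac L{\sqrt N}\Big(3+\sqrt{2(n_p+n_\theta)\log\big(1+2(D+S)\sqrt{\iota N}/r\big)}\Big).$$

*Step 5: choice of $N$.* For $c_0\ge3$ we have $N\ge\max\{2,n_p,\delta^{-2}\}$, so the logarithm above is at most $c\log N$. Also $\ell/r\le c\sqrt{n_p}/\delta$ and $\Gamma(2N)\le c\,n_\theta\log N$. Thus (14) gives
$$\bar b\le\frac c\delta\sqrt{\frac{n_pn_\theta\log N}N}\le c\,\epsilon\sqrt{\frac{\log c_0}{c_0}}.$$
For $c_0$ large enough, $\bar b\le\epsilon/4$. The theorem then follows from (13). ∎
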